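# Scenario Reduction in Few Passes: Minimax Decision Regret for Convex Two-stage Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Problem-dependent scenario reduction examines each of $n$ scenarios through the cost function and then keeps $m$ of them. We determine how much this can improve the resulting decision. Suppose the costs are convex and 1-Lipschitz on a compact convex subset of the unit ball of $\mathbb R^d$. A method may read $m$ scenarios in full and make $T$ passes. In a pass, all scenarios, separately and in parallel, return arbitrary $B$-bit summaries. We prove that for every $T\ge0$ the minimax regret of the worst optimal solution of the reduced problem is, up to logarithmic factors,

$$\frac dm+\frac1{\sqrt d}\Big(\frac dm\Big)^{1-2^{-T-1}},$$

provided that $d\le m$, that $d$ and $n/m$ are at least polylogarithmic in $nB$, and that a summary can hold a rounded subgradient. Thus one pass lowers the Monte Carlo term $m^{-1/2}$ to $d^{1/4}m^{-3/4}$, and $T$ passes match the worst-case rate under full information up to $m=d^{1+2^T}$. The upper bound needs neither smoothness nor curvature. The lower bound holds for two-stage linear problems with fixed recourse and high-dimensional scenarios. When its second term dominates, it also applies to synthetic scenarios.

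**Key words:** scenario reduction, two-stage stochastic optimization, decision regret, minimax rates, lower bounds

## 1. Introduction

Many planning decisions must be fixed before demand, prices or equipment failures are known. A utility, for instance, builds capacity first and dispatches it after the load is observed. In a two-stage linear model, the cost of a first-stage decision $z\in\mathcal Z\subseteq\mathbb R^d$ under a scenario $\xi$ is

$$c(z;\xi)=f'z+\min_{y\ge0}\{g'y: A(\xi)z+Wy\ge R\xi\}.\tag{1}$$

Given scenarios $\xi^1,\dots,\xi^n$, we write $c_i=c(\cdot\,;\xi^i)$. The problem to be solved is the sample average approximation (SAA)

$$\min_{z\in\mathcal Z}F(z),\qquad F(z)=\frac1n\sum_{i=1}^nc_i(z).\tag{2}$$

Scenario reduction replaces the uniform distribution in (2) by a distribution $\mathbb Q$ on $m\ll n$ scenarios. Its success is measured by the regret in (2) of the decision that the smaller problem returns.

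Bertsimas and Mundru (2023) compare two scenarios by the loss incurred when the optimal decision for one is used under the other. Their experiments suggest that such problem-dependent information yields better decisions than sampling. Their guarantees, however, concern the optimal value and their divergence, and leave the regret of the decision open.

This leads to three questions. Can examining the scenarios one at a time provably beat Monte Carlo sampling? By how much? What should be computed for each scenario? We answer them for convex Lipschitz costs.

### 1.1. Contributions

Let

$$\rho_T=\frac1{\sqrt d}\Big(\frac dm\Big)^{1-2^{-T-1}}.$$

1. We show that the minimax regret of scenario reduction with $T$ parallel passes over the scenarios is $d/m+\rho_T$, up to logarithmic factors (Theorem 1). This requires $d\le m$, polylogarithmic lower bounds on $d$ and $n/m$, and summaries of at least order $d\log m$ bits. With logarithms omitted, the rates are as follows.

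   | Passes | Minimax regret | Scenarios for regret $\varepsilon$ |
   |---|---|---|
   | 0 (Monte Carlo) | $d/m+m^{-1/2}$ | $d/\varepsilon+\varepsilon^{-2}$ |
   | 1 | $d/m+d^{1/4}m^{-3/4}$ | $d/\varepsilon+d^{1/3}\varepsilon^{-4/3}$ |
   | 2 | $d/m+d^{3/8}m^{-7/8}$ | $d/\varepsilon+d^{3/7}\varepsilon^{-8/7}$ |
   | $\log_2\log_2m$ or more | $d/m$ | $d/\varepsilon$ |

2. We prove a stability theorem for decisions (Theorem 2). It bounds the regret of a reweighted sample in terms of single-scenario regrets, computed after each cost has been tilted by a linear function. The costs need only be convex and Lipschitz. Integer first-stage restrictions are allowed, at a price that depends on the integrality gap.

3. We give an algorithm that attains the rate (Theorem 3). Each pass requires one small stochastic problem, and one single-scenario problem per scenario.

4. We prove a matching lower bound (Theorem 4 and Proposition 3). It allows any computation on an individual scenario and limits only the length of the result.

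### 1.2. Related Work

Classical scenario reduction minimizes a transport distance (Dupačová et al. 2003), and Rujeerapaiboon et al. (2022) determine its limits. Henrion and Römisch (2022) instead approximate the objective uniformly over $\mathcal Z$. Uniform approximation gains little over sampling when $d$ is large. Already for the costs $|\xi'z|$, its best worst-case error in fixed dimension has order $m^{-1/2-3/(2d-2)}$ (Bourgain et al. 1989, Siegel 2023).

Hewitt et al. (2022), Keutchayan et al. (2021) and Bertsimas and Mundru (2023) cluster scenarios by evaluating single-scenario solutions under other scenarios. Wang et al. (2026) alternate between solving a reduced problem and evaluating its solutions on all scenarios, and they bound the evaluation error in terms of those solutions. Peyrouset and Tran (2026) prove stability of the optimal value when the ground cost dominates cost differences uniformly over decisions. To our knowledge, this literature contains no rate for decision regret that improves on sampling for general convex costs.

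The closest guarantee is that of Carmon et al. (2023), who prove that Monte Carlo sampling has regret of order $d/m+m^{-1/2}$, up to a logarithm. Feldman (2016) gave the matching lower bound. These results underlie the first row of the table. We use the former's decomposition at an optimal point and the latter's construction from nearly orthogonal vectors. Our stability bound is an optimistic rate in the sense of Srebro et al. (2010). Sakaue (2026) obtains small-loss bounds with a similar factor $\sqrt d$ for online algorithms.

Our algorithm is assembled from known operations. Correcting a sampled objective by a linear term is the step of Shamir et al. (2014) and Jordan et al. (2019), whose analyses assume smoothness and curvature. Chen et al. (2022) treat nonsmooth losses whose expectation has these properties. Our single-scenario problems resemble those of progressive hedging (Rockafellar and Wets 1991). The final weights use calibration and balanced sampling (Deville and Särndal 1992, Deville and Tillé 2004).

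Arjevani and Shamir (2015) prove lower bounds on rounds for a class of distributed optimization algorithms, and rates that saturate after doubly logarithmically many rounds occur in batched bandits (Perchet et al. 2016). Our lower bound adapts pointer chasing (Nisan and Wigderson 1993) to noisy pointers. It also borrows the device of revealing the few coordinates about which a short message is informative (Unruh 2007, Göös et al. 2017).

### 1.3. Notation

Norms are Euclidean, $\mathbb B^d$ is the unit ball, a prime denotes transposition, and $[n]=\{1,\dots,n\}$. The letter $C$ denotes absolute constants that may change between occurrences.

A *sample* consists of $k\ge3$ independent uniform indices $I_1,\dots,I_k\in[n]$. For numbers, vectors or functions $u_1,\dots,u_n$, we write

$$\bar u=\frac1n\sum_{i=1}^nu_i,\qquad \hat u=\frac1k\sum_{j=1}^ku_{I_j}.$$

We also set $\alpha=d\log k/k$ and $\beta=\alpha/\sqrt d$.

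### 1.4. Structure of the paper

Section 2 defines the model, states the main theorem and proves two sampling lemmas. Section 3 proves the stability theorem, and Section 4 analyzes the algorithm. Section 5 constructs the worst-case examples, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Scenario reduction in passes

**Assumption 1.** *The set $\mathcal Z\subseteq\mathbb B^d$ is nonempty, compact and convex. Each $c_i$ is convex and 1-Lipschitz on $\mathcal Z$.*

For other radii and Lipschitz constants, the regret scales with their product. Fix a minimizer $z^*$ of (2) and put $\Delta(z)=F(z)-F(z^*)$. For a distribution $\mathbb Q$ with weights $q_i$, define

$$F_{\mathbb Q}=\sum_iq_ic_i,\qquad \operatorname{Reg}(\mathbb Q)=\max\Big\{\Delta(z): z\in\arg\min_{\mathcal Z}F_{\mathbb Q}\Big\}.$$

Ties are thus resolved pessimistically, as in Bertsimas and Mundru (2023).

**Definition 1.** A *$T$-pass method* knows $\mathcal Z$, $n$ and the function $c(\cdot\,;\cdot)$, and learns about the data through two operations.

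- *Opening.* It chooses an index $i$ and reads $\xi^i$. It may do so $m$ times.
- *Pass.* It chooses arbitrary maps $\sigma_1,\dots,\sigma_n$ with values in $\{0,1\}^B$, and then receives $\sigma_i(\xi^i)$ for all $i$. It may do so $T$ times.

The operations may be interleaved, and each may depend on earlier results and on random choices. Computation is unrestricted. The output is a distribution $\mathbb Q$ on at most $m$ of the scenarios. We denote by $\mathcal R_T$ the infimum, over methods, of the worst-case value of $\mathbb E\operatorname{Reg}(\mathbb Q)$ under Assumption 1.

A summary can contain, to finite precision, a single-scenario optimal decision, dual prices, costs at a list of candidate decisions, or a learned embedding. For example, the $n\times n$ matrix of problem-dependent divergences takes two passes: one to solve each scenario, and one to evaluate those solutions.

**Theorem 1.** *There is an absolute constant $C_*$ such that the following holds. If*

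$$C_*\log^3(nB)\le d\le m\le\frac{n}{C_*\log^2(nB)}\tag{3}$$

*and $B\ge C_*d\log m$, with $m\ge3$, then for every $T\ge0$,*

$$\frac{1}{C\log^2(nB)}\Big(\frac dm+\rho_T\Big)\le\mathcal R_T\le C\log^2m\,\Big(\frac dm+\rho_T\Big).$$

The proof is completed in Section 5.4.

### 2.2. Two sampling lemmas

The first lemma says that a small change of weights absorbs most of the error in a sample mean.

**Lemma 1.** *Let $b_1,\dots,b_n\in\mathbb R^d$ have norm at most 2, and let $\mathcal K=\{\frac1n\sum_i\phi_ib_i:\phi\in[-1,1]^n\}$. For $\theta\in(0,1]$,*

$$\mathbb E\operatorname{dist}(\hat b-\bar b,\theta\mathcal K)\le C\beta/\theta.$$

*Proof.* By scaling, assume $\|b_i\|\le1$. Put

$$\Sigma=\frac1n\sum_ib_ib_i',\qquad\kappa=\frac{\theta^2k}{4\log k},\qquad x=(I+\kappa\Sigma)^{-1}(\hat b-\bar b),\qquad\phi_i=\kappa b_i'x.$$

Then $\hat b-\bar b=x+\frac1n\sum_i\phi_ib_i$. The covariance of $\hat b$ is at most $\Sigma/k$, and $s/(1+\kappa s)^2\le1/(4\kappa)$ for $s\ge0$. Hence $\mathbb E\,xx'\preceq I/(4\kappa k)$, and

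$$\mathbb E\|x\|\le\frac{\sqrt{d\log k}}{\theta k}\le\frac\beta\theta.$$

Each $\phi_i$ is a sum of $k$ independent centered terms bounded by $2\kappa/k$, with total variance at most $\kappa/(4k)$. Bernstein's inequality gives

$$\mathbb P(|\phi_i|>\theta)\le2e^{-\theta^2k/(2\kappa)}=2k^{-2}.$$

Since $|\phi_i|\le2\kappa\le k$, clipping all $\phi_i$ to $[-\theta,\theta]$ moves $\frac1n\sum_i\phi_ib_i$ by at most $2/k$ in expectation. The clipped vector lies in $\theta\mathcal K$. □

The second lemma is a standard relative deviation bound.

**Lemma 2.** *Let $H_i:\mathcal Z\times\mathcal Z\to[0,4]$ be $4k$-Lipschitz, and let $\lambda\in(0,1/4]$. There is a random variable $e\ge0$ with $\mathbb Ee\le C\alpha/\lambda$ such that $|\hat H-\bar H|\le\lambda\bar H+e$ everywhere.*

*Proof.* At a fixed point, the variance of $H_{I_j}$ is at most $4\bar H$. Bernstein's inequality gives

$$\mathbb P\big(|\hat H-\bar H|>\lambda\bar H+t\big)\le2e^{-\lambda kt/11}.$$

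Take a union bound over a $k^{-2}$-net of $\mathcal Z\times\mathcal Z$ with at most $(Ck^2)^{2d}$ points, and integrate the tail. Passing from the net to an arbitrary point costs at most $9/k$. □

## 3. Problem-Dependent Stability

In this section, we identify a quantity built from single-scenario regrets that controls the regret of a reduced problem.

### 3.1. Tilted regret

The divergence of Bertsimas and Mundru (2023) is a transport cost built from the regrets $c_i(z)-\min_{\mathcal Z}c_i$, evaluated at single-scenario solutions. Without further assumptions, these numbers need not determine the decision.

**Example 1.** Let $\mathcal Z=\{z\in\mathbb R^2:|z_1|+|z_2|\le1\}$ and $n=8$. Put $c_i(z)=\frac23(-1)^iz_1+\frac13s_iz_2$, where $s_1=s_2=-1$ and all other $s_i$ equal 1. Scenarios of equal parity have the same unique optimal decision. The uniform distribution on scenarios 1 and 2 therefore has divergence zero from the data. Its optimal decision is $(0,1)$, which has regret $1/3$.

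The assumptions of their stability result exclude this example. We avoid such assumptions by tilting each cost before measuring its regret.

**Definition 2.** A *cut* for scenario $i$ is an affine function $\ell_i\le c_i$ on $\mathcal Z$ whose slope $a_i$ satisfies $\|a_i\|\le1$. Its *residual* is $r_i=c_i-\ell_i\ge0$. The *gap* of a family of cuts is

$$\mathcal E=\max_{z\in\mathcal Z}\{\bar r(z)-2\Delta(z)\}\ge0.$$

If $\ell_i$ touches $c_i$, then $r_i(z)$ is the regret of $z$ for the tilted cost $c_i(z)-a_i'z$. The constant cuts $\ell_i=\min_{\mathcal Z}c_i$ give the untilted regrets, and their gap is the expected value of perfect information.

### 3.2. Calibrated sampling

The following procedure adds at most $d+1$ scenarios to a sample in order to correct its average slope. It uses only the slopes of the cuts.

**Algorithm 1** (Calibrated sampling with parameter $\theta\in(0,1/24]$).

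1. Draw a sample, and let $\hat{\mathbb P}$ be its empirical distribution.
2. Among probability vectors $\pi\in[0,2/n]^n$, minimize the norm of
$$\omega=\hat a-\bar a+2\theta\sum_i\pi_i(a_i-\bar a).$$
3. Draw a probability vector $\tilde\pi$ with at most $d+1$ nonzero entries such that $\sum_i\tilde\pi_ia_i=\sum_i\pi_ia_i$ and $\mathbb E[\tilde\pi\mid\pi]=\pi$.
4. Return $\mathbb Q=(\hat{\mathbb P}+2\theta\tilde\pi)/(1+2\theta)$.

Step 2 is a convex quadratic problem. For Step 3, start from $\pi$. While the support has more than $d+1$ elements, it carries a nonzero direction $u$ with $\sum_iu_i=0$ and $\sum_iu_ia_i=0$. Move along $u$ or $-u$ until an entry vanishes, with probabilities that make the expected move zero.

### 3.3. Stability

We first study the sampled objective with a linear correction,

$$G(z)=\hat c(z)+(\bar a-\hat a)'z.\tag{4}$$

**Proposition 1.** *Under Assumption 1, fix cuts with gap $\mathcal E$ and draw a sample. Let $\theta\in(0,1/24]$ and $\lambda\in(0,1/4]$. There is a random variable $e\ge0$ such that*

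$$|G(z)-G(z^*)-\Delta(z)|\le(\lambda+3\theta)\Delta(z)+e\qquad\forall z\in\mathcal Z,$$

$$\mathbb Ee\le C\min\{\theta\mathcal E+\beta/\theta,\ k^{-1/2}\}+C\alpha/\lambda.$$

*Proof.* Extend each $c_i$ to a convex 1-Lipschitz function on $\mathbb R^d$. The optimality condition and the subdifferential sum rule give $\gamma_i\in\partial c_i(z^*)$ with $\bar\gamma'(z-z^*)\ge0$ on $\mathcal Z$. Put

$$H_i(z)=c_i(z)-c_i(z^*)-\gamma_i'(z-z^*),\qquad b_i=\gamma_i-a_i.$$

On $\mathcal Z$, each $H_i$ is 2-Lipschitz with values in $[0,4]$, and $\bar H\le\Delta$. Moreover,

$$G(z)-G(z^*)-\Delta(z)=(\hat b-\bar b)'(z-z^*)+\hat H(z)-\bar H(z).$$

By Lemma 2, $|\hat H-\bar H|\le\lambda\Delta+e_1$ with $\mathbb Ee_1\le C\alpha/\lambda$.

For the linear term, observe that $b_i'(z-z^*)=r_i(z)-r_i(z^*)-H_i(z)$. All three functions on the right are nonnegative, so

$$\frac1n\sum_i|b_i'(z-z^*)|\le\bar r(z)+\bar r(z^*)+\bar H(z)\le2\mathcal E+3\Delta(z).$$

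With $\mathcal K$ as in Lemma 1, it follows that

$$|(\hat b-\bar b)'(z-z^*)|\le\theta\big(2\mathcal E+3\Delta(z)\big)+2\operatorname{dist}(\hat b-\bar b,\theta\mathcal K).$$

Lemma 1 now gives the first term of the minimum. The linear term is also at most $2\|\hat b-\bar b\|$, whose expectation is at most $4/\sqrt k$. This gives the second. □

The next theorem allows extra restrictions, such as integrality, on the first-stage decision.

**Theorem 2.** *Under Assumption 1, fix cuts with gap $\mathcal E$ and a nonempty closed set $\mathcal Z_0\subseteq\mathcal Z$. Let $\Gamma=\min_{\mathcal Z_0}\Delta$. Algorithm 1 returns a distribution $\mathbb Q$ on at most $k+d+1$ scenarios such that*

$$\mathbb E\max\Big\{F(z)-\min_{\mathcal Z_0}F:\ z\in\arg\min_{\mathcal Z_0}F_{\mathbb Q}\Big\}\le C\Big(\theta(\mathcal E+\Gamma)+\frac\beta\theta+\sqrt{\alpha\Gamma}+\alpha\Big).$$

*In particular, $\mathbb E\operatorname{Reg}(\mathbb Q)\le C(\theta\mathcal E+\beta/\theta+\alpha)$.*

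*Proof.* Apply Lemma 1 to $b_i=a_i-\bar a$. It gives $\hat a-\bar a=x+\frac\theta n\sum_i\phi_ib_i$, where $|\phi_i|\le1$ and $\mathbb E\|x\|\le C\beta/\theta$. The vector $\pi_i=\frac1n\big(1-\frac12(\phi_i-\bar\phi)\big)$ is feasible in Step 2. Since $\bar b=0$, it yields $\omega=x$. The optimal $\omega$ therefore satisfies $\mathbb E\|\omega\|\le C\beta/\theta$.

We have $(1+2\theta)F_{\mathbb Q}=\hat c+2\theta\sum_i\tilde\pi_ic_i$. Up to additive constants, $c_i(z)=a_i'z+r_i(z)$ and $\bar a'z=\Delta(z)-\bar r(z)$. Hence $(1+2\theta)F_{\mathbb Q}$ differs by a constant from

$$V(z)=G(z)-G(z^*)+\omega'z+2\theta\Big(\Delta(z)-\bar r(z)+\sum_i\tilde\pi_ir_i(z)\Big).$$

Fix $z_0\in\mathcal Z_0$ with $\Delta(z_0)=\Gamma$, and put $\eta=\lambda+5\theta<1/2$. Proposition 1, together with $r_i\ge0$ and $\bar r\le\mathcal E+2\Delta$, gives

$$\begin{aligned}V(z)&\ge(1-\eta)\Delta(z)-e-\|\omega\|-2\theta\mathcal E\qquad\forall z\in\mathcal Z,\\ V(z_0)&\le(1+\eta)\Gamma+e+\|\omega\|+2\theta\sum_i\tilde\pi_ir_i(z_0).\end{aligned}$$

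Every minimizer $z$ of $F_{\mathbb Q}$ on $\mathcal Z_0$ has $V(z)\le V(z_0)$, and so

$$\tfrac12\big(\Delta(z)-\Gamma\big)\le2\eta\Gamma+2e+2\|\omega\|+2\theta\mathcal E+2\theta\sum_i\tilde\pi_ir_i(z_0).$$

The last sum has expectation at most $2\bar r(z_0)\le2\mathcal E+4\Gamma$. Take expectations and choose $\lambda=\min\{1/4,\sqrt{\alpha/\Gamma}\}$. □

## 4. Optimization Approach

Theorem 2 reduces our task to finding cuts with a small gap. We now show that a pass replaces a gap $\mathcal E$ by one of order $\sqrt{\beta\mathcal E}+\alpha$.

### 4.1. Alternating framework

At a kink of $c_i$, the choice of subgradient matters. We make this choice with a proximal term. Define the Moreau envelope

$$\tilde c_i(x)=\min_{z\in\mathcal Z}\Big\{c_i(z)+\frac k2\|z-x\|^2\Big\},\tag{5}$$

and let $z_i(x)$ be the minimizer. It is standard that $\tilde c_i$ is convex, with $k$-Lipschitz gradient $k(x-z_i(x))$.

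For $x\in\mathcal Z$, optimality in (5) gives $k\|x-z_i(x)\|^2\le c_i(x)-c_i(z_i(x))\le\|x-z_i(x)\|$. Thus $\|\nabla\tilde c_i\|\le1$ on $\mathcal Z$, and the envelopes satisfy Assumption 1. The Lipschitz property also gives

$$c_i-\frac1{2k}\le\tilde c_i\le c_i\quad\text{on }\mathcal Z.\tag{6}$$

Set $k=\lfloor m/(T+1)\rfloor$ and $\epsilon_t=\alpha+d^{-1/2}\alpha^{1-2^{-t}}$ for $t\ge1$.

**Algorithm 2** (Scenario reduction in $T$ passes).

1. If $T=0$, return the empirical distribution of a sample. Otherwise set $a_i=0$ for all $i$.
2. Repeat $T$ times:
   - (a) Draw and open a fresh sample. Find a minimizer $x\in\mathcal Z$ of $\frac1k\sum_j\tilde c_{I_j}(x)+(\bar a-\hat a)'x$.
   - (b) In one pass, solve (5) at $x$ for every $i$. Let $a_i$ be $\nabla\tilde c_i(x)$, with each coordinate rounded toward zero to a multiple of $1/(kd)$.
3. Run Algorithm 1 with $\theta=\frac1{24}\sqrt{\beta/\epsilon_T}$.

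For costs of the form (1) and polyhedral $\mathcal Z$, all the optimization problems involved are convex quadratic problems.

### 4.2. Effect of one pass

**Proposition 2.** *Suppose that before Step 2(a), the vectors $a_i$ are slopes of cuts for the costs $\tilde c_i$, with gap $\mathcal E$. After Step 2(b), they are slopes of cuts for these costs whose gap $\mathcal E^+$ satisfies*

$$\mathbb E\,\mathcal E^+\le C\min\{\sqrt{\beta\mathcal E},\ k^{-1/2}\}+C\alpha.$$

*Proof.* In this proof, $\Delta$, $z^*$ and $G$ refer to the costs $\tilde c_i$. Apply Proposition 1 with $\lambda=1/4$ and $\theta=\min\{1/24,\sqrt{\beta/\mathcal E}\}$. Since $\beta\le\alpha$, the variable $e$ obeys the bound claimed for $\mathcal E^+$. Using that proposition at $z$ and at $x$, we obtain

$$G(z)-G(x)\le\tfrac{11}8\Delta(z)+2e\qquad\forall z\in\mathcal Z.$$

The tangent to $\tilde c_i$ at $x$ is a cut, with residual

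$$D_i(z,x)=\tilde c_i(z)-\tilde c_i(x)-\nabla\tilde c_i(x)'(z-x).$$

Because $x$ minimizes $G$ on $\mathcal Z$,

$$\hat D(z,x)=G(z)-G(x)-\nabla G(x)'(z-x)\le G(z)-G(x).$$

The functions $D_i$ are $4k$-Lipschitz on $\mathcal Z\times\mathcal Z$, with values in $[0,4]$. Lemma 2 gives $\frac34\bar D\le\hat D+e_1$ with $\mathbb Ee_1\le C\alpha$. This holds at all pairs simultaneously, so it applies even though $x$ depends on the sample. Therefore

$$\bar D(z,x)\le\tfrac{11}6\Delta(z)+\tfrac83e+\tfrac43e_1\qquad\forall z\in\mathcal Z.$$

The tangents thus have gap at most $\frac83e+\frac43e_1$.

Rounding does not increase the norm of a slope, and changes the slope by at most $1/k$. If we also lower the intercept by $1/k$, we again have a cut, and its residual has grown by at most $2/k\le2\alpha$. □

### 4.3. Performance Bound

**Theorem 3.** *Under Assumption 1, for all $d\ge1$, $m\ge3$ and $T\ge0$, there is a $T$-pass method with summaries of at most $Cd\log m$ bits such that*

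$$\mathbb E\operatorname{Reg}(\mathbb Q)\le C(T+1)\log m\,\Big(\frac dm+\rho_T\Big).$$

*Proof.* Regret never exceeds 2. If $k<3$ or $\alpha>1$, any single scenario therefore satisfies the bound. Otherwise $d<k$, and we use Algorithm 2. It opens at most $Tk\le m$ scenarios. It returns at most $k$ scenarios if $T=0$, and at most $k+d+1\le2k\le m$ if $T\ge1$.

We have $\alpha\le2(T+1)(d/m)\log m$, so it suffices to prove $\mathbb E\operatorname{Reg}(\mathbb Q)\le C\epsilon_{T+1}$. The definitions give

$$k^{-1/2}+\alpha\le\epsilon_1,\qquad\sqrt{\beta\epsilon_t}\le\alpha+d^{-1/2}\alpha^{1-2^{-t-1}}=\epsilon_{t+1}.\tag{7}$$

For $T=0$, apply Proposition 1 to the constant cuts with $\lambda=1/4$. Then $G=\hat c$, and every minimizer has $\frac58\Delta\le e$. The claim follows from (7).

For $T\ge1$, the initial zero slopes belong to the constant cuts for the $\tilde c_i$. Let $\mathcal E_t$ be the gap after pass $t$. Proposition 2 gives $\mathbb E\mathcal E_1\le C\epsilon_1$. If $\mathbb E\mathcal E_t\le C_1\epsilon_t$, then the same proposition, Jensen's inequality and (7) give

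$$\mathbb E\mathcal E_{t+1}\le C(\sqrt{C_1}+1)\epsilon_{t+1}\le C_1\epsilon_{t+1},$$

provided the absolute constant $C_1$ is large enough.

By (6), the final cuts are also cuts for the original costs, with gap at most $\mathcal E_T+3/(2k)$. Theorem 2 now yields $\mathbb E\operatorname{Reg}(\mathbb Q)\le C(\sqrt{\beta\epsilon_T}+\alpha)\le C\epsilon_{T+1}$. □

**Remark 1.** Let $T\ge1$, and suppose the decision must lie in a closed set $\mathcal Z_0\subseteq\mathcal Z$ for which a bound $\Gamma\le\Gamma_0$ is known. Run the passes on $\mathcal Z$, and use $\theta=\frac1{24}\sqrt{\beta/(\epsilon_T+\Gamma_0)}$ in Step 3. Theorem 2 then bounds the expected regret on $\mathcal Z_0$ by $C(\epsilon_{T+1}+\sqrt{\alpha\Gamma_0})$.

## 5. Worst-case Examples

We give one construction for each term of the rate. Both use the following standard fact.

**Lemma 3.** *For every $h\ge1$, there is a set $\mathcal W\subseteq\{\pm h^{-1/2}\}^h$ with $|\mathcal W|\ge e^{h/32}$ in which distinct vectors have inner product at most $1/4$.*

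*Proof.* Choose vectors greedily. By Hoeffding's inequality, each choice excludes at most a fraction $e^{-h/32}$ of the cube. □

### 5.1. Methods with full information

The first construction is a deterministic version of that of Feldman (2016).

**Proposition 3.** *Let $32\log(m+1)\le d\le m\le n/2$. There is an instance satisfying Assumption 1 in which every distribution $\mathbb Q$ on at most $m$ of the scenarios has $\operatorname{Reg}(\mathbb Q)\ge d/(Cm\log m)$.*

*Proof.* Let $j=\lfloor d/(32\log(m+1))\rfloor$. Split the scenarios into $m+j$ groups, each of size at least $n/(4m)$. Since $\binom{m+j}{j}\le(m+1)^j\le e^{d/32}$, Lemma 3 supplies a distinct vector $w_S\in\mathbb R^d$ for each collection $S$ of $j$ groups.

On $\mathcal Z=\mathbb B^d$, let $c_i(z)$ be the maximum of 0 and the numbers $w_S'z-\frac14$, taken over the collections $S$ that contain the group of $i$. Then $\min F=F(0)=0$.

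The support of $\mathbb Q$ avoids all groups in some collection $S$. Hence $F_{\mathbb Q}(w_S)=0$, and $w_S$ minimizes $F_{\mathbb Q}$. On the other hand, $F(w_S)\ge\frac34\cdot\frac j{4m}$. □

### 5.2. A hidden path

The second bound applies to any decision computed from the available information.

**Theorem 4.** *Suppose that (3) holds and that $m\ge\max\{3,d^{1+2^T}\}$. Consider any procedure that makes $T$ passes, opens $2m$ scenarios and outputs a decision $z\in\mathcal Z$. There is an instance of the form (1), satisfying Assumption 1, on which*

$$\mathbb E\Delta(z)\ge\frac{\rho_T}{C\log^2(nB)}.$$

The instance hides a sequence of directions $v_0,\dots,v_T$. Each direction appears as a bias that the opened scenarios are too few to reveal. The data carrying $v_t$ are stored at one of many locations, and that location is $v_{t-1}$. A pass can therefore discover only one new direction.

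**Parameters.** Put $L=T+1$ and $h=\lceil C_0\log(nB)\rceil$, where the absolute constant $C_0$ is fixed in Lemma 5. Let $\mathcal W$ be as in Lemma 3, and define

$$J=\Big\lfloor\frac d{Lh}\Big\rfloor,\quad m_0=\Big\lceil\frac{8m}J\Big\rceil,\quad\delta=\frac1{6400hm_0},\quad p_t=\delta^{1-2^{-t}},\quad\tau_t=\frac{40p_{t+1}}{p_t}.$$

The hypothesis gives $2^T\le\log_2m$, so $L\le C\log^{1/4}(nB)$. Taking $C_*$ large in terms of $C_0$, we have $1\le J\le m$. Also $\delta\le d/m\le d^{-2^T}$, so $\tau_t=40\delta^{2^{-t-1}}\le40/\sqrt d$ for $t\le T$. For $C_*$ large enough, it follows that

$$p_{t+1}^2=\delta p_t,\qquad h\tau_t\le\frac1{2L^2},\qquad0\le t\le T.\tag{8}$$

**One block.** Split the scenarios into $J$ known blocks, each of size at least $n/(2J)$. The blocks are generated independently and have separate decision variables.

The decision of a block is $x=(x_0,\dots,x_T)\in(\mathbb B^h)^L$. The *nodes* are a root $o$ at level 0 and the pairs $(t,w)$, $w\in\mathcal W$, at each level $t\in[T]$. A scenario $s$ assigns to each node $N$ a *mark* $s_N\in\{0\}\cup\{\pm h^{-1/2}\}^h$. Its unscaled cost is

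$$\varphi(x;s)=-\frac{s_o'x_0}{20}+\sum_{t=1}^T\max\Big\{0,\ \max_{w:\,s_{(t,w)}\ne0}\Big(w'x_{t-1}-0.85-\frac{s_{(t,w)}'x_t}{20}\Big)\Big\}.$$

This function is convex and $2\sqrt L$-Lipschitz. Distinct $w,\tilde w\in\mathcal W$ satisfy $\|w+\tilde w\|\le\sqrt{2.5}<1.6$. Consequently,

$$\text{for each }u\in\mathbb B^h,\text{ at most one }w\in\mathcal W\text{ has }w'u\ge0.8.\tag{9}$$

Under the *reference law* $\mu$, the marks of a scenario are independent. A mark at level $t$ is zero with probability $1-p_t$, and is otherwise uniform on the cube.

Draw $v_0,\dots,v_T$ independently and uniformly from $\mathcal W$. The *path nodes* are $N_0=o$ and $N_t=(t,v_{t-1})$. Given the path, the scenarios of the block are independent, with density $\prod_{t=0}^T\Lambda_t$ relative to $\mu$, where

$$\Lambda_t(s)=\prod_{j=1}^h\big(1+\tau_th\,(s_{N_t})_j(v_t)_j\big).$$

Thus $s_{N_t}$ is still nonzero with probability $p_t$, but its mean is $p_t\tau_tv_t=40p_{t+1}v_t$. By (8),

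$$e^{-1/L^2}\le\Lambda_t\le e^{1/L^2},\qquad\mathbb E_\mu\Lambda_t=1,\tag{10}$$

$$\mathbb E_\mu\Lambda_t^2=1+p_t\big((1+\tau_t^2)^h-1\big)\le1+3200h\delta=1+\frac1{2m_0}.\tag{11}$$

**The full instance.** Concatenate the $J$ block decisions, divide by $\sqrt{JL}$, and pad with zeros to obtain $z\in\mathbb B^d$. Set $c_i(z)=\varphi(x;s^i)/(2L\sqrt J)$, where $x$ is the decision of the block containing $i$. Assumption 1 holds.

After adding a constant, these costs have the form (1). There is one recourse variable per level and one constraint per node, and $\xi$ lists the constraint coefficients. The costs in Proposition 3 have this form for the same reason.

We say that a block decision *hits* if $v_T'x_T\ge0.8$.

**Lemma 4.** *With probability at least $7/8$, every decision that does not hit has regret at least $p_{T+1}/10$ for the block average of $\varphi$.*

*Proof.* Keeping only the path nodes gives

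$$\varphi(x;s)\ge-\frac{s_o'x_0}{20}+\sum_{t=1}^T\mathbf 1\{s_{N_t}\ne0\}\Big(v_{t-1}'x_{t-1}-0.85-\frac{s_{N_t}'x_t}{20}\Big).\tag{12}$$

If $v_t'x_t\ge0.9$ for all $t$, then equality holds. Indeed, the path terms are then nonnegative, and all other terms inside the maxima are negative by (9).

The block average of the right side of (12) is a constant minus $\sum_tu_t'x_t$. Here $u_t$ is the block average of $s_{N_t}/20-\mathbf 1\{s_{N_{t+1}}\ne0\}v_t$, with the second term omitted for $t=T$. Condition on the path, and let $n_0$ be the size of the block. Then

$$\mathbb Eu_t=p_{t+1}v_t\ \ (t<T),\qquad\mathbb Eu_T=2p_{T+1}v_T,\qquad\mathbb E\|u_t-\mathbb Eu_t\|^2\le p_t/n_0.$$

By Chebyshev's inequality and (8), we have $\|u_t-\mathbb Eu_t\|\le p_{t+1}/20$ for all $t$, except with probability

$$\frac{400L}{\delta n_0}\le\frac{CLhm}n\le\frac18.$$

On this event, $\tilde x_t=u_t/\|u_t\|$ is within $0.1$ of $v_t$, so (12) is tight at $\tilde x$. Comparing with $\tilde x$, the regret of $x$ is at least

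$$\sum_t\big(\|u_t\|-u_t'x_t\big)\ge\|u_T\|(1-\tilde x_T'x_T).$$

Finally, $\|u_T\|\ge p_{T+1}$, and $\tilde x_T'x_T<0.9$ if $x$ does not hit. □

### 5.3. What the passes reveal

**Lemma 5.** *For each block, the probability that the procedure opens at most $m_0$ of its scenarios and hits in that block is at most $1/8$.*

*Proof.* Condition on the other blocks and on the procedure's random choices. The procedure is now a deterministic function of the scenarios in this block. Stop it, without output, if it tries to open more than $m_0$ of them. We may assume that it opens no scenario twice.

*Step 1: Exposing informative nodes.* For the analysis, we reveal extra information, which the procedure ignores. For each scenario $i$, let $S_i$ be the set of values of $s^i$ consistent with everything revealed about it. Put $\varepsilon=1/(100n)$.

After each pass, apply the following rule to every unopened scenario $i$. Suppose there is a set $U$ of at most $L$ nodes, not yet exposed in scenario $i$, such that

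$$\operatorname{KL}\big(\mu(\cdot\mid S_i)_U\,\big\|\,\mu_U\big)>\varepsilon^2,$$

where KL is relative entropy and the subscript denotes a marginal. Then *expose* the first such set in a fixed order: reveal $s_U^i$ and update $S_i$. Repeat until no such set remains. An opening does not count as an exposure.

The *view* is the record of all summaries, openings and exposures so far. The rule uses only $\mu$, so the view is the same function of the data for every path. Each entry of the view reveals a function of a single scenario, and that function is determined by the earlier entries. The data consistent with a view therefore form the product $\prod_iS_i$. Under any product law, the scenarios remain independent given the view, with scenario $i$ conditioned on $S_i$.

Consider a view between two operations and an unopened scenario $i$. If a function $\psi$ with values in $[0,e^2]$ depends on at most $L$ nodes, all unexposed in $i$, then Pinsker's inequality gives

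$$\big|\mathbb E_\mu[\psi\mid S_i]-\mathbb E_\mu\psi\big|\le\frac1{10n}.\tag{13}$$

*Step 2: Few nodes are exposed.* Suppose the scenarios are independent with a law $\nu$ satisfying $e^{-1/L}\le d\nu/d\mu\le e^{1/L}$. We claim that the expected number of nodes ever exposed in scenario $i$ is at most

$$K=e^2TLB/\varepsilon^2.\tag{14}$$

Let $\Phi$ be the relative entropy of $\mu(\cdot\mid S_i)$ with respect to $\mu$ on the unexposed nodes, plus $\varepsilon^2$ times the number of exposure steps in $i$ so far. Freeze $\Phi$ if $i$ is opened. Initially $\Phi=0$.

Condition on the view before a pass, and first suppose that $s^i$ has law $\mu(\cdot\mid S_i)$. The summary raises the expected relative entropy by a mutual information, which is at most $B$. By the chain rule, each exposure step lowers the expected relative entropy by more than $\varepsilon^2$. The expected value of $\Phi$ after the pass is thus at most $\Phi+B$.

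The actual conditional law satisfies $\nu(\cdot\mid S_i)\le e^{2/L}\mu(\cdot\mid S_i)$. Since $\Phi$ is nonnegative, its actual expectation after the pass is at most $e^{2/L}(\Phi+B)$. After $T$ passes, $\mathbb E\Phi\le e^2TB$. Each step exposes at most $L$ nodes, which proves (14).

*Step 3: A second moment bound.* Fix $t\in\{0,\dots,T\}$ and all path directions other than $v_t$. Let $\mathbb P_w$ be the law of the block when $v_t=w$. Put $\Psi_w=\Lambda_t\Lambda_{t+1}$, where $\Lambda_{T+1}=1$. Let $\mathbb P_\circ$ be the product law obtained by deleting the factor $\Psi_w$ from the density of every scenario. The remaining factors do not involve $v_t$, so $\mathbb P_\circ$ does not depend on $w$.

Call a view *$w$-blind* if neither $N_t$ nor $(t+1,w)$ has been exposed in any scenario. For $t=T$, only $N_T$ is considered. The likelihood ratio of a view under $\mathbb P_w$ and $\mathbb P_\circ$ is

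$$Y_w=\prod_i\mathbb E_\circ[\Psi_w(s^i)\mid S_i].$$

We claim that, for the view just before any specified pass, and for the view at the output,

$$\mathbb E_\circ\big[Y_w^2\,\mathbf 1\{\text{this view is reached and is }w\text{-blind}\}\big]\le9.\tag{15}$$

Consider an unopened scenario $i$ in a $w$-blind view. Let $\Pi$ be the product of those undeleted factors whose nodes are unexposed in $i$. The other undeleted factors are constant on $S_i$. For $r\in\{1,2\}$, (10), (13) and independence under $\mu$ give

$$\mathbb E_\circ[\Psi_w^r\mid S_i]=\frac{\mathbb E_\mu[\Psi_w^r\Pi\mid S_i]}{\mathbb E_\mu[\Pi\mid S_i]}\le\frac{\mathbb E_\mu\Psi_w^r+\frac1{10n}}{1-\frac1{10n}}\le e^{1/(4n)}\,\mathbb E_\mu\Psi_w^r.\tag{16}$$

With $r=1$, this shows that the unopened scenarios together contribute at most $e^{1/2}$ to $Y_w^2$.

An opened scenario contributes $\Psi_w(s^i)^2$. If it is opened while the view is $w$-blind, then (11) and (16) bound the conditional expectation of this factor by $\chi=e^{1/(4n)+1/m_0}$. The running product of $\Psi_w(s^i)^2/\chi$ over such openings is therefore a nonnegative supermartingale. There are at most $\min\{m_0,n\}$ openings, and every view preceding a $w$-blind view is $w$-blind. By optional stopping, the left side of (15) is at most $e^{1/2}e^{5/4}<9$.

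*Step 4: One direction per pass.* For $0\le t<T$, let $\mathcal H_t$ be the event that $N_{t+1}$ is exposed in some scenario during the first $t+1$ passes. Let $\mathcal H_T$ be the event that the procedure produces an output that hits, and let $\mathcal H_{-1}=\varnothing$. Then

$$\mathbb P(\mathcal H_T)\le\sum_{t=0}^T\mathbb P(\mathcal H_t\setminus\mathcal H_{t-1}).$$

Fix $t<T$ and use the notation of Step 3. Let $A_{ij}(w)$ be the event that the view before pass $j$ is $w$-blind and that this pass exposes $(t+1,w)$ in scenario $i$. On $\mathcal H_t\setminus\mathcal H_{t-1}$, consider the first pass that exposes $N_{t+1}$. At most $t$ passes precede it, so $N_t$ has not yet been exposed. Thus $A_{ij}(v_t)$ occurs for some $i$ and some $j\le t+1$.

Given the view before pass $j$, the event $A_{ij}(w)$ depends only on $s^i$. By (10), the conditional law of $s^i$ under $\mathbb P_w$ is at most $e^2$ times its conditional law under $\mathbb P_\circ$. The Cauchy–Schwarz inequality and (15) give

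$$\mathbb P_w(A_{ij}(w))\le e^2\,\mathbb E_\circ[Y_w\mathbf 1_{A_{ij}(w)}]\le3e^2\sqrt{\mathbb P_\circ(A_{ij}(w))}.$$

By Step 2, $\sum_w\mathbb P_\circ(A_{ij}(w))\le K$. Averaging over $w$ and summing over $i$ and $j$, we obtain

$$\mathbb P(\mathcal H_t\setminus\mathcal H_{t-1})\le3e^2nT\sqrt{K/|\mathcal W|}.$$

For $t=T$, let $A(w)$ be the event that the view at the output is $w$-blind and $w'x_T\ge0.8$. On $\mathcal H_T\setminus\mathcal H_{T-1}$, the event $A(v_T)$ occurs. By (9), $\sum_w\mathbb P_\circ(A(w))\le1$. The same use of (15) gives $\mathbb P(\mathcal H_T\setminus\mathcal H_{T-1})\le3/\sqrt{|\mathcal W|}$.

Altogether,

$$\mathbb P(\mathcal H_T)\le\frac{3e^2nT^2\sqrt K+3}{\sqrt{|\mathcal W|}}.$$

The numerator is bounded by a fixed polynomial in $nB$, while $|\mathcal W|\ge(nB)^{C_0/32}$. A sufficiently large absolute constant $C_0$ makes the ratio at most $1/8$. □

### 5.4. Proofs of Theorems 4 and 1

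*Proof of Theorem 4.* At most $2m/m_0\le J/4$ blocks have more than $m_0$ opened scenarios. By Lemma 5, the expected number of blocks that hit is at most $3J/8$. In expectation, at least $J/2$ blocks therefore fail to hit and satisfy the conclusion of Lemma 4.

The problem separates over the blocks, and each block has probability mass at least $1/(2J)$. Hence

$$\mathbb E\Delta(z)\ge\frac1{2L\sqrt J}\cdot\frac1{2J}\cdot\frac J2\cdot\frac{p_{T+1}}{10}=\frac{\delta^{1-2^{-T-1}}}{80L\sqrt J}.$$

Since $\delta\ge d/(CLh^2m)$ and $J\le d/(Lh)$, the right side is at least

$$\frac{\rho_T}{C(Lh)^{3/2}}\ge\frac{\rho_T}{C\log^2(nB)}.$$

This is an average over instances, so some instance attains it. □

*Proof of Theorem 1.* For the upper bound, apply Theorem 3 with $\min\{T,\lceil\log_2\log_2m\rceil\}$ passes. Truncating the number of passes costs only a constant factor, because $\rho_t\le2d/m$ for $t\ge\log_2\log_2m$.

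For the lower bound, note that $\rho_T\ge d/m$ exactly when $m\ge d^{1+2^T}$. If $m<d^{1+2^T}$, use Proposition 3. Otherwise, extend any $T$-pass method by opening the support of $\mathbb Q$ and minimizing $F_{\mathbb Q}$. The resulting procedure opens at most $2m$ scenarios, and Theorem 4 applies. □

### 5.5. Observations and Discussion

The first three observations concern worst-case rates under the conditions of Theorem 1, up to logarithmic factors.

1. *Optimization overtakes randomization at $m=d^2$.* Below this threshold, Monte Carlo sampling attains the full-information rate $d/m$. Above it, one pass gives a better rate. In general, $T$ passes attain $d/m$ up to $m=d^{1+2^T}$, and lose a factor $(m/d^{1+2^T})^{2^{-T-1}}$ beyond that point.

2. *One price vector per scenario and pass is enough.* Summaries of any polynomial length, including whole rows of an opportunity-cost matrix, do not improve the rate of Algorithm 2.

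3. *Synthetic scenarios do not help when $m\ge d^{1+2^T}$.* Theorem 4 covers every decision, including one obtained from scenarios that the method invents. Proposition 3 is narrower. It concerns scenarios taken from the data, and it relies on requiring every reduced optimum to be good.

4. *The lower bound depends on the access model.* Its scenarios are much longer than $B$ bits, as they must be, since otherwise one pass transmits the instance. It does not cover joint computation on all the raw data, such as the centroid step of Bertsimas and Mundru (2023). Likewise, a sequential sweep that updates the decision after every scenario is not a single pass.

## 6. Conclusion

For convex Lipschitz costs, and in the parameter range of Theorem 1, we have determined up to logarithms the decision quality that scenario reduction can guarantee with any number of parallel passes. Single-scenario regrets suffice to attain this guarantee once the costs are tilted by prices obtained from a small stochastic problem. Each pass halves the distance between the exponent of $m$ and 1, until the full-information rate is reached, and no other per-scenario summary of polynomial length does better.

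We have not tested the algorithm numerically. It remains open whether solving adaptively chosen groups of scenarios within a pass changes the exponents.
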